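Claude

*Autonomous unpublished manuscript*

UDC 519.6

# On Newton-Type Methods with Skipped Derivatives and Almost Everywhere Convergence

For a polynomial with only real roots, Newton's method converges from almost every real starting point. We ask how many evaluations of the derivative can be skipped, on a schedule fixed in advance, before this property is lost. Let $s(n)$ be the number of skips in the first $n$ steps. When each derivative is used at most twice, we prove that the property holds for all real-rooted polynomials if and only if $\sum_n 2^{-s(n)}=\infty$. One polynomial of degree 46 defeats every such schedule whose series converges. When each derivative is used either once or $m$ times, for a fixed $m\ge3$, we show that the critical number of skips is still of order $\log n$.

**Key words and phrases:** Newton-type method, frozen derivative, Traub's method, Barna's theorem, real-rooted polynomials.

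## 1. Introduction

A common way to save work in solving a nonlinear equation

$$f(x)=0 \tag{1}$$

is to use one value of the derivative in several steps. Zhanlav, Chuluunbaatar and Ankhbayar [1] compare three methods. Each begins with $y=x-f(x)/f'(x)$ and then computes the next approximation $x^+$ as follows:

$$x^+=y-\frac{f(y)}{f'(y)}, \tag{2}$$

$$z=y-\frac{f(y)}{f'(x)},\qquad x^+=z-\frac{f(z)}{f'(x)}, \tag{3}$$

$$z=y-\frac{f(y)}{f'(y)},\qquad x^+=z-\frac{f(z)}{f'(y)}. \tag{4}$$

Their efficiency indices are close, and they behave similarly in the tests of [1]. Method (2), however, consists of two Newton steps, so it inherits a global property. By Barna's theorem [2–4], if a polynomial has only real roots, then Newton's method converges to a root from almost every real starting point. We ask whether (3) and (4) share this property and, if not, how often they may replace (2) without destroying it.

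All mixtures of the three methods have the form

$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_{k(n)})},\qquad k(0)=0,\quad k(n)\in\{n,\;k(n-1)\}. \tag{5}$$

We call $k(n)$ a *schedule*. It is fixed in advance and does not depend on $f$ or $x_0$. Step $n$ is a *skip* if $k(n)\ne n$, and $s(n)$ is the number of skips among the steps $0,\dots,n-1$. A *block* is a maximal run of steps with the same $k(n)$, and the *depth* of the schedule is the largest block length. One iteration of (2), (3) or (4) has block lengths $(1,1)$, $(3)$ or $(1,2)$, respectively.

The process stops if it reaches a root. Let $E(f)$ be the set of real $x_0$ for which (5) is undefined or does not converge to a root. A schedule has *Barna's property* if $\operatorname{mes}E(f)=0$ for every nonconstant real polynomial $f$ with only real roots.

Iterations of type (5) go back to Traub [5] and Shamanskii [6]. Their efficiency was studied in [7], semilocal convergence with arbitrary updates in [8], and regularized versions for optimization in [9]. It is known that individual higher-order methods can have extraneous attractors [10], and that no rational iteration is generally convergent for complex polynomials of a fixed degree $d\ge4$ [11]. The basins of Traub's method were studied in [12]. We know of no earlier work on Barna's property for variable schedules.

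Our main result is that **a schedule of depth at most two has Barna's property if and only if**

$$\Theta\equiv\sum_{n=0}^{\infty}2^{-s(n)}=\infty. \tag{6}$$

The base 2 does not depend on the degree of $f$. The reason is that, for a real-rooted polynomial, every real multiple critical point of Traub's map with a finite image is sent into a region where convergence is certain. Weighted sums like (6) are familiar from Brjuno-type conditions for quadratically convergent schemes, and Lemma 4 below is a standard argument from hyperbolic dynamics. The new ingredients are Lemma 3 and the configuration in Table 1.

## 2. Convergence Analysis

We begin with the sufficiency of (6), in a quantitative form.

**Theorem 1.** *Let $f$ be a nonconstant real polynomial with only real roots. There are constants $C,\gamma>0$, depending only on $f$, such that every schedule of depth at most two satisfies*

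$$\operatorname{mes}E(f)\le Ce^{-\gamma\Theta}.$$

*In particular, $\operatorname{mes}E(f)=0$ if $\Theta=\infty$.*

The linear case is trivial, so let $r_1,\dots,r_d$, $d\ge2$, be the roots, repeated according to multiplicity. Let $S_m$ be the rational map given by one block of length $m$. We write

$$N(x)=S_1(x)=x-\frac{f(x)}{f'(x)},\qquad T(x)=S_2(x)=N(x)-\frac{f(N(x))}{f'(x)}$$

for the maps of Newton and Traub. When $f(x)f'(x)\ne0$, put

$$a_i(x)=\frac{f(x)}{f'(x)(x-r_i)},\qquad\text{so that}\qquad \sum_i a_i=1,\quad N'(x)=1-\sum_i a_i^2. \tag{7}$$

The largest $a_i$ belongs to the nearest root in the direction of the Newton step. Let $U_0$ be the open set of real $x$ such that $f(x)f'(x)\ne0$ and all $a_i(x)<1$. These are the points whose Newton step falls short of that root. The set $U_0$ contains the two open rays beyond the extreme roots and a punctured neighbourhood of each multiple root.

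For a chosen root $r=r_1$ we write

$$h(x)=\frac{f(x)}{x-r},\qquad g(x)=(x-r)\frac{h'(x)}{h(x)}=(x-r)\sum_{i\ne1}\frac1{x-r_i}.$$

Then $a_1=1/(1+g)$. The function $h'/h$ decreases between its poles. Hence, if $z$ is not a root and no root lies strictly between $r$ and $z$, then

$$g(x)\ge\frac{x-r}{z-r}\,g(z)\qquad\text{for $x$ strictly between $r$ and $z$.} \tag{8}$$

**Lemma 1.** *Every $S_m$ maps $U_0$ into itself. Every schedule of finite depth converges to a root from every point of $U_0$.*

**Proof.** Let $x\in U_0$, and number the roots so that $a=a_1\in(0,1)$ is the largest $a_i(x)$. Write points as $x-tf(x)/f'(x)$, so that $r=r_1$ corresponds to $t=1/a$. A step with the derivative $f'(x)$ sends $t$ to $t+\prod_i(1-a_it)$. For $0\le t<1/a$,

$$0<\prod_i(1-a_it)\le(1-at)e^{-(1-a)t}<\frac1a-t.$$

Thus the steps of the block move towards $r$ without reaching it. Since $g(x)>0$, (8) shows that $g>0$ between $x$ and $r$. All these points therefore lie in $U_0$, with the same root $r$.

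The whole sequence is consequently monotone and bounded. If its limit were not $r$, the lengths $|x_n-r|/(1+g(x_n))$ of its infinitely many Newton steps would be bounded away from zero, which is impossible. □

Let $r$ be a simple root and $e\neq0$. We call the closed interval $J$ with endpoints $r-e/4$ and $r+e$ a *trap* if $h$ has no zero in $J$ and $g>-1/5$ at both endpoints. These conditions are open in $e$, and they hold for small $|e|$.

**Lemma 2.** *If $x\ne r$ lies in a trap $J$, then either $x\in U_0$ or*

$$|T(x)-r|\le|N(x)-r|\le\tfrac14|x-r|.$$

**Proof.** By (8), $g=g(x)>-1/5$. If $g>0$, then $x\in U_0$. Otherwise $y=N(x)$ satisfies $y-r=(x-r)g/(1+g)$. So $|y-r|\le|x-r|/4$, and $y\in J$. Further,

$$T(x)-r=(y-r)\left(1-\frac{h(y)}{(1+g)h(x)}\right).$$

Since $\log|h|$ is concave on $J$, we have $0<h(y)/h(x)\le \exp(-g/(1+g))\le \exp(1/4)$. The fraction in parentheses is therefore positive and at most $\frac54\exp(1/4)<2$. □

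Let $U$ be the union of $U_0$, the roots, and the interiors of all traps. This set is open. It contains the endpoints of each trap, because a trap can be enlarged slightly. By Lemmas 1 and 2, both $N$ and $T$ map $U$ into itself, and every schedule of depth at most two converges on $U$. The complement $K=\mathbb R\setminus U$ is compact.

If $f$ has only one distinct root, then $U=\mathbb R$. From now on we assume that it has at least two.

**Lemma 3.** *Let $x\notin U_0$ be real, with $f(x)f'(x)\ne0$. If $T'(x)=T''(x)=0$, then $T(x)\in U$.*

**Proof.** Put $y=N(x)$ and $c=T(x)$. If $f(y)=0$, then $c=y\in U$, so assume $f(y)\ne0$. Since some $a_i(x)\ge1$, a root lies strictly between $x$ and $y$, and $N'(x)<0$ by (7).

Differentiation gives

$$T'=N'\Psi,\qquad \Psi=1-\frac{f'(y)}{f'(x)}+\frac{f(y)}{f(x)}, \tag{9}$$

$$\Psi'=N'\left(\frac{2f'(y)}{f(x)}-\frac{f''(y)}{f'(x)}\right)-\frac{f(y)f'(x)}{f(x)^2}.$$

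The hypothesis thus means that $\Psi=\Psi'=0$ at $x$. Introduce

$$t_i=\frac{y-c}{y-r_i},\qquad \mu=\frac{y-c}{y-x}=-\frac{f(y)}{f(x)},\qquad p_k=\sum_it_i^k.$$

As $y-c=f(y)/f'(x)$, we have $p_1=f'(y)/f'(x)$ and $p_1^2-p_2=f(y)f''(y)/f'(x)^2$. Therefore

$$\Psi=1-p_1-\mu,\qquad (y-c)\Psi'=N'\,(p_2-p_1^2-2\mu p_1)-\mu^2.$$

It follows that

$$\sum_it_i=1-\mu,\qquad \sum_it_i^2=1-\mu^2+\frac{\mu^2}{N'(x)}<1-\mu^2. \tag{10}$$

In particular, $|\mu|<1$ and all $|t_i|<1$. Number the roots so that $t=t_1$ is the largest $t_i$; it is positive. Put

$$\tau_i=\frac{y-c}{c-r_i}=\frac{t_i}{1-t_i},\qquad \eta=\mu+t-1,\qquad D=\sum_{i\ne1}\frac{t_i^2}{1-t_i}>0.$$

The largest $\tau_i$ is $\tau_1>0$, and (10) gives $\sum_{i\ne1}\tau_i=D-\eta$. If $D>\eta$, then all the numbers $a_i(c)=\tau_i/\sum_j\tau_j$ are less than 1, and $c\in U_0$.

Suppose now that $D\le\eta$. We show that $c$ is an endpoint of a trap around $r=r_1$.

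Since $\eta>0$ and $t<1$, we have $\mu>0$. The root between $x$ and $y$ then has $t_i>\mu$, so $t>\mu$. Hence $0<\eta<2t-1$. Also $\mu^2+t^2<1$ gives $\eta<\sqrt2-1<1/2$. From $D<1/2$ we get $t_i<1/2<t$ for $i\ne1$, so $r$ is simple.

Put $v=1/\tau_1\in(0,1)$. Then $\eta<2t-1=(1-v)/(1+v)$, and consequently

$$v\eta<\tfrac15,\qquad v^2\eta<\tfrac1{10}. \tag{11}$$

The first bound follows from $5v^2-4v+1>0$. The second follows from

$$10v^3-10v^2+v+1=(10v+2)\left(v-\tfrac35\right)^2+\tfrac{7-5v}{25}>0.$$

Let $e=c-r$ and $\kappa_i=e/(c-r_i)=v\tau_i$ for $i\ne1$. By (11),

$$-\tfrac15<\sum_{i\ne1}\kappa_i=v(D-\eta)\le0,\qquad \sum_{i\ne1}\kappa_i^2\le2v^2D<\tfrac15.$$

The first sum equals $g(c)$. The second bound gives $1-\theta\kappa_i>2/5$ for $0\le\theta\le5/4$. Since $c-\theta e-r_i=(c-r_i)(1-\theta\kappa_i)$, the polynomial $h$ has no zero on the closed interval between $c$ and $r-e/4$. Finally,

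$$-4g\left(r-\frac e4\right)=\sum_{i\ne1}\frac{\kappa_i}{1-\frac54\kappa_i}=\sum_{i\ne1}\kappa_i+\frac54\sum_{i\ne1}\frac{\kappa_i^2}{1-\frac54\kappa_i}<\frac58.$$

So $g(r-e/4)>-5/32>-1/5$. The interval is a trap, and $c\in U$. □

In what follows, preimages of sets are taken in $\mathbb R$.

**Lemma 4.** *There are $C_0>0$ and $0<\rho<1$ such that, for all measurable $B\subset K$ and all $n\ge0$,*

$$\operatorname{mes}N^{-n}(B)\le C_0\rho^n\operatorname{mes}B. \tag{12}$$

**Proof.** We use the following facts [13, Theorems 8.6 and 19.1]. Every attracting cycle of a rational map of degree at least two attracts a critical point. If all critical orbits tend to attracting cycles, then every orbit outside the Julia set does so too, and the map is uniformly expanding on the Julia set in a suitable conformal metric.

The degree of $N$ is the number of distinct roots of $f$. Its poles are simple, and $N(x)\sim(1-1/d)x$ at infinity. A critical point of $N$ that is not a root of $f$ is therefore a zero of $f''$, and so is real. At such a point $\sum a_i^2=1$, and it lies in $U_0$. Thus all critical orbits tend to roots. The roots and the critical orbits form a compact set $P\subset U$. Choose $\delta>0$ with $\operatorname{dist}(P,K)>2\delta$.

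For $y\in K$, each branch $\psi$ of $N^{-n}$ is holomorphic and univalent in the disc $|z-y|<2\delta$. If $\psi(y)$ is real, then $\psi$ is real on $I_y=(y-\delta,y+\delta)$. By Koebe's distortion theorem, $|\psi'|$ varies on $I_y$ by at most an absolute constant factor.

Let $\Lambda$ be the compact set of points whose Newton orbits stay in $K$. It lies in the Julia set, so $|(N^n)'|\to\infty$ uniformly on $\Lambda$. Since $K$ is bounded, $\Lambda$ contains no interval. By compactness, $\operatorname{mes}(I_y\setminus\Lambda)$ has a positive lower bound for $y\in K$.

Given $x\in\Lambda$, pull back $I_{N^n(x)}$ along the orbit of $x$. This gives arbitrarily short intervals around $x$, a fixed proportion of which lies outside $\Lambda$. By the Lebesgue density theorem, $\operatorname{mes}\Lambda=0$. We have recovered Barna's theorem: almost every real Newton orbit tends to a root.

Now put

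$$M_n=\sup_{y\in K}\ \sum_{x\in N^{-n}(y)}\frac1{|(N^n)'(x)|}.$$

Since $N^{-1}(K)\subset K$, we have $M_{n+l}\le M_nM_l$. For fixed $y$, the intervals $\psi(I_y)$ belonging to the real branches are disjoint. Each meets $K$ and contains no root, so it lies between the extreme roots. Bounded distortion therefore gives

$$M_n\le \text{const}\cdot\operatorname{mes}\{x\in[\min r_i,\max r_i]:\ |N^n(x)-r_i|>\delta\text{ for all }i\}.$$

The right side tends to zero. Submultiplicativity yields $M_n\le C_0\rho^n$, and (12) follows by a change of variables. □

**Proof of Theorem 1.** The set $T^{-1}(K)$ is a compact subset of $K$. It contains no zero of $f'$, because $T$ has a pole at each zero of $f'$ that is not a root of $f$. By Lemma 3, either $T'\ne0$ or $T''\ne0$ at each of its points.

Near such a point, $T$ has the form $\text{const}+\xi$ or $\text{const}\pm\xi^2$ in a smooth coordinate $\xi$. A finite covering gives

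$$\operatorname{mes}T^{-1}(B)\le \text{const}\cdot(\operatorname{mes}B)^{1/2}\qquad\text{for measurable }B\subset K. \tag{13}$$

Suppose first that there are infinitely many skips. Divide the schedule into stages $j=0,1,\dots$, where stage $j$ consists of $G_j\ge0$ blocks of length one followed by a block of length two. During stage $j$ we have $s(n)=j$. Hence

$$\Theta=\sum_{j\ge0}2^{-j}(G_j+2). \tag{14}$$

Let $B_j\subset K$ be the set of points which, when taken as the start of stage $j$, remain in $K$ after every later block. The process is undefined only for countably many starting points, so $E(f)$ is contained in $B_0$ up to a countable set. By (12) and (13), there is $C_1\ge1$, depending only on $f$, such that

$$\operatorname{mes}B_j\le C_1\rho^{G_j}(\operatorname{mes}B_{j+1})^{1/2}. \tag{15}$$

We iterate (15) and use $\operatorname{mes}B_j\le\operatorname{mes}K$. In the limit this gives

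$$\operatorname{mes}B_0\le C_1^2\rho^{\sum_j2^{-j}G_j}=C_1^2\rho^{\Theta-4}.$$

If there are only $l$ skips, then $B_l=\Lambda$ has measure zero, and (15) again gives $\operatorname{mes}B_0=0$. □

For longer blocks the same argument gives the following result.

**Theorem 2.** *A schedule of finite depth has Barna's property if $\liminf_{n\to\infty}s(n)/\log n=0$.*

**Proof.** Let $M$ be the depth. By Lemma 1 we may assume that $f$ has at least two distinct roots. In the definition of $U$, replace the traps by open intervals centred at the simple roots, so small that $|f'(z)/f'(x)-1|\le1/2$ for all $x,z$ in the same interval. In a block that starts in such an interval, every step at least halves the error.

The new set $U$ is open and contains $U_0$ and the roots. It is invariant under all $S_m$, and the schedule and Newton's method converge on it. The proof of Lemma 4 uses no other property of $U$.

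The rational maps $S_2,\dots,S_M$ fix the roots and are therefore nonconstant. Let $q\ge2$ bound their degrees. Then (13) holds for each of them with exponent $1/q$.

Define stages as before, each ending with a block of length greater than one. Inequality (15) now holds with exponent $1/q$. Hence $\operatorname{mes}E(f)=0$ if there are finitely many stages or if $\sum_jq^{-j}G_j=\infty$. When there are infinitely many stages, $s(n)\ge j$ during stage $j$, and so

$$\sum_jq^{-j}(G_j+M)\ge\sum_nq^{-s(n)}\ge\sup_n\,nq^{-s(n)}=\infty.\qquad\square$$

## 3. Examples and Sharpness Analysis

To construct examples, we use the fact that real-rootedness does not restrict finitely many nonzero values of $f$ and the corresponding values of $f'$.

**Lemma 5.** *Let $z_1<\dots<z_l$, and let $\alpha_i\ne0$ and $\beta_i$ be real numbers. Suppose that $\alpha_1,\dots,\alpha_l$ has $\nu$ sign changes. Then there is a real polynomial $f$ of degree $2l+\nu$, with only real and simple roots, such that $f(z_i)=\alpha_i$ and $f'(z_i)=\beta_i$ for all $i$.*

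**Proof.** Let $H$ be the Hermite interpolant of degree less than $2l$. Choose $Q$ of degree $\nu$ with one zero in each interval $(z_i,z_{i+1})$ where the sign changes, and with $Q(z_i)\alpha_i<0$ for all $i$. For every $A>0$, the polynomial

$$f(x)=H(x)+A\,Q(x)\prod_i(x-z_i)^2$$

satisfies the interpolation conditions.

Take disjoint small intervals centred at the points $z_i$ and at the zeros of $Q$. For large $A$, the signs of $f$ and $Q$ agree at all their endpoints. Then $f$ has two roots near each $z_i$, one on each side, and one root near each zero of $Q$. This gives $2l+\nu$ distinct real roots. □

**Theorem 3.** *There are a polynomial $f$ of degree 46, with only real and simple roots, and a constant $L>1$ with the following property. For every schedule of depth at most two with $\Theta<\infty$, the set $E(f)$ contains an interval of length $L^{-1-\Theta}$.*

*Consequently, a schedule of depth at most two has Barna's property if and only if $\Theta=\infty$.*

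**Proof.** Let $X$ consist of the ten points in Table 1 and their negatives. Prescribe $f$ and $f'$ as in the table, and put $f(-x)=f(x)$ and $f'(-x)=-f'(x)$ for $x\in X$. The values of $f$ on $X$ have six sign changes, so Lemma 5 gives a polynomial of degree 46.

Table 1. An invariant set of $N$ and $T$ consisting of critical points of $T$

| $x$ | $f(x)$ | $f'(x)$ | $y=N(x)$ | $T(x)$ | $f(y)/f(x)$ | $f'(y)/f'(x)$ |
|---|---|---|---|---|---|---|
| 1 | 6 | 2 | −2 | −7/2 | 1/2 | 3/2 |
| 2 | 3 | −3 | 3 | 7/3 | −2/3 | 1/3 |
| 7/3 | 8/3 | −4 | 3 | 5/2 | −3/4 | 1/4 |
| 5/2 | −3 | −2 | 1 | 4 | −2 | −1 |
| 3 | −2 | −1 | 1 | 7 | −3 | −2 |
| 7/2 | 3/2 | 3 | 3 | 11/3 | −4/3 | −1/3 |
| 11/3 | 4/3 | 2 | 3 | 4 | −3/2 | −1/2 |
| 4 | 1 | 1 | 3 | 5 | −2 | −1 |
| 5 | −18 | −3 | −1 | 1 | −1/3 | 2/3 |
| 7 | −2 | −1/2 | 3 | −1 | 1 | 2 |

The table and the symmetry of the data show that $N(X)\subset X$ and $T(X)\subset X$. In every row the last entry exceeds the preceding one by 1. Hence $T'=0$ on $X$ by (9).

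We can therefore choose $L>1$ such that $\operatorname{dist}(x,X)\le1/L$ implies

$$\operatorname{dist}(N(x),X)\le L\operatorname{dist}(x,X),\qquad \operatorname{dist}(T(x),X)\le L\operatorname{dist}(x,X)^2. \tag{16}$$

Put $w=-\log_L\operatorname{dist}(x,X)$. As long as $w\ge1$, the map $N$ replaces $w$ by at least $w-1$, and $T$ replaces it by at least $2w-1$.

Since $\Theta<\infty$, there are infinitely many stages. Let $R_j=\sum_{i\ge j}2^{-i}(G_i+2)$, so that $R_0=\Theta$ by (14). Suppose that at the start of stage $j$

$$w\ge2^j(1+R_j)=G_j+2+2^j(1+R_{j+1}). \tag{17}$$

Throughout the $G_j$ Newton steps we have $w\ge2+2^j(1+R_{j+1})$. After applying $T$ we obtain (17) with $j+1$ in place of $j$.

Thus, if $\operatorname{dist}(x_0,X)\le L^{-1-\Theta}$, then (17) holds at every stage, and the iterates at the starts of the stages approach $X$. The set $X$ contains no root, so $x_0\in E(f)$. The last assertion follows from this and Theorem 1. □

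**Remark 1.** Suppose that method (4) is used at the iterations numbered $n_1<n_2<\cdots$ and method (2) at all others. Then $G_j=2(n_{j+1}-n_j)-1$ for $j\ge1$. By (14), this mixture has Barna's property exactly when

$$\sum_j\frac{n_j}{2^j}=\infty.$$

For example, it has the property if $n_j\sim2^j/j$, and it does not if $n_j\sim2^j/j^2$.

We next show that the logarithm in Theorem 2 has the right order. The case $m=3$ covers the mixtures of (2) and (3).

**Theorem 4.** *(a) For each $m\ge3$ there is a polynomial $f$, with only real and simple roots, such that $E(f)$ contains an interval for every schedule with block lengths in $\{1,m\}$ and $\sum_n2^{-s(n)/(m-1)}<\infty$.*

*(b) A schedule that repeats a fixed finite list of blocks has Barna's property only if it is Newton's method.*

**Proof.** Let $y_k=S_k(x)$, with $y_0=x$. Differentiating the steps of a block gives $S_k'(x)=w_kf''(x)/f'(x)^2$ for $k\ge1$, where

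$$w_1=f(x),\qquad w_{k+1}=\left(1-\frac{f'(y_k)}{f'(x)}\right)w_k+f(y_k). \tag{18}$$

(a) Prescribe

$$f(1)=2,\quad f'(1)=1,\qquad f(-m)=-m-1,\quad f'(-m)=\frac2{m+3},$$

and $f(-i)=1$, $f'(-i)=0$ for the integers $3\le i<m$. Extend these data by $f(-z)=f(z)$ and $f'(-z)=-f'(z)$, and apply Lemma 5.

The map $N$ exchanges $1$ and $-1$. The block of length $m$ starting at $1$ visits $-1,-3,\dots,-m$ and returns to $1$. Formula (18) gives $w_1=2$, $w_2=6$, $w_{m-1}=m+3$ and $w_m=0$. The same calculation applies at $-1$.

So (16) holds for $X=\{1,-1\}$, with $S_m$ in place of $T$. The hypothesis implies $\sum_j2^{-j}(G_j+2)<\infty$, and the induction (17) applies unchanged.

(b) Suppose that one period has $p$ steps and contains a block of length at least two. Put $z_i=i$ for $0\le i<p$, and $z_p=0$. Let $l$ be the index of the last step of that block. Using Lemma 5, prescribe for $0\le i<p$

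$$f(z_i)=z_i-z_{i+1},\qquad f'(z_i)=1\ \ (i\ne l),\qquad f'(z_l)=1+\frac{f(z_l)}{f(z_{l-1})}.$$

The iteration does not use $f'(z_l)$, so it follows $z_0,z_1,\dots,z_p=z_0$. By (18), the chosen block has derivative zero. Hence $0$ is an attracting fixed point of the map of one period, although $f(0)\ne0$. □

For methods (3) and (4) themselves there are examples of low degree.

**Example 1.** Let $f(x)=21x^4+6x^3-43x^2-8x+8$. Its values at $-2,-1,0,1,2$ are $140,-12,8,-16,204$, so all its roots are real. Also $f'(-1)=12$, $f'(0)=-8$ and $f'(1)=8$.

From $x=-1$, method (4) gives $y=0$, $z=1$ and $x^+=-1$. By (9), $T'(0)=0$. So from all nearby starting points, the iterates of (4) converge at least quadratically to $-1$, which is not a root.

**Example 2.** For $-1/2\le v\le-1/3$, let

$$f(x)=1-x+ax^2+bx^3,\qquad a=v+\frac1{v^2(v-1)},\quad b=v-1-a.$$

Here $b>0$ and $f(0)>0>f(1)$, so all roots are real. From $x=0$, method (3) gives $y=1$, $z=v$ and $x^+=0$. By (18),

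$$w_3=(2av+3bv^2)(3a+4b)-v.$$

At $v=-1/2$ we have $(a,b)=(-19/6,\,5/3)$ and $w_3<0$. At $v=-1/3$ we have $(a,b)=(-85/12,\,23/4)$ and $w_3>0$. For some intermediate $v$, therefore, $S_3'(0)=0$, and method (3) is attracted to the non-root $0$.

## 4. Conclusions

Methods (2), (3) and (4) are comparable near a root, but only (2) converges almost everywhere for every real-rooted polynomial. For schedules fixed in advance that use each derivative at most twice, Theorems 1 and 3 give the exact criterion $\sum_n2^{-s(n)}=\infty$. Among the first $n$ evaluations one may therefore skip $\log_2n+\log_2\log n+O(1)$, but not $\log_2n+2\log_2\log n+O(1)$.

For block lengths $1$ and $m\ge3$, Theorems 2 and 4 place the threshold at order $\log n$. We have not found an exact criterion in that case.
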